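# Causal Means under Gaussian Dose Error of Unknown Scale: The Minimax Frontier, and When Weak Overlap Helps

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate the causal mean at a prespecified dose when the dose is measured once, with Gaussian error of unknown standard deviation $\sigma\in[0,1/4]$. There are two strata, outcomes are bounded, and the response curves are $\beta$-Hölder for a known $\beta>0$. The dose densities lie between known multiples of $|t|^\kappa$, where $t$ is the displacement from the target and $\kappa\in[0,2]$.

For doses with known compact support, we determine the orders of the minimax absolute risk and of the optimal honest interval length. The result is uniform in $\sigma$ and in the size of an optional calibration sample. Both orders equal $b^\beta+\tau^\gamma$. Here $b$ is the resolution for known $\sigma$ and $\tau^2$ is the precision with which $\sigma^2$ can be learned. The exponent is $\gamma=2\beta/(\beta+1)$ for $\kappa=0$ and $\gamma=2$ for $\kappa>0$.

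Without calibration data, the known-scale rate is attainable at every $\sigma$ exactly when $\beta\le1$ for $\kappa=0$, and exactly when $\beta\le2$ for $\kappa>0$. For $\beta>1$ and polynomially small $\sigma$ in the deconvolution regime, a dose density that vanishes at the target gives a polynomially faster minimax rate than one bounded away from zero. If doses far from the target are unrestricted, the causal mean is not identified for $\kappa=0$. For $\kappa>0$ and $\beta\le2$, it remains estimable at the known-scale rate of that larger class.

## 1 Introduction

This paper determines how much is lost in causal dose-response estimation when the precision of the measuring instrument is unknown. We start from the source paper [S]. It considers a compactly supported dose, Gaussian error of known scale $\sigma$, densities comparable to $|t|^\kappa$, and curves with Hölder exponent $\beta\le1$. Write $d=2\beta+\kappa+1$ and $L=\log(en)$. The optimal risk and honest length found there have order $b_{n,\sigma}^\beta$, where

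$$
b_{n,\sigma}=\begin{cases}n^{-1/d},&\sigma\le n^{-1/d},\\ \sigma/\sqrt{\log(e+n\sigma^d)},&n^{-1/d}<\sigma\le L^{-1/2},\\ \log(e+\sigma^2L)/L,&\sigma>L^{-1/2}.\end{cases}\tag{1}
$$

Section 8 of [S] leaves unknown $\sigma$ open. It suggests replicates or an external sample, and asks how precise the calibration must be.

We answer this for every $\beta>0$, with $\kappa\in[0,2]$ and envelope constants that strictly bracket the normalized power density. Allow $m\ge0$ external draws of the error, and put

$$
\tau_{n,\sigma}=\begin{cases}\sigma L^{-3/2},&\sigma\le L^{-1/2},\\ \{\log(e+\sigma^2L)/L\}^2,&\sigma>L^{-1/2},\end{cases}\qquad \tau_{n,m,\sigma}=\min\{\tau_{n,\sigma},\sigma m^{-1/4}\},\tag{2}
$$

with $\tau_{n,0,\sigma}=\tau_{n,\sigma}$. Theorem 1 shows that the optimal risk and honest length have order

$$
\rho_{n,m,\sigma}=b_{n,\sigma}^{\beta}+\tau_{n,m,\sigma}^{\gamma},\qquad \gamma=\begin{cases}2\beta/(\beta+1),&\kappa=0,\\2,&\kappa>0.\end{cases}\tag{3}
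$$

One interval, honest over all error scales, attains this length at each of them. In particular, for $\beta\le1$ the entire frontier of [S] is available with no calibration data.

The exponent $\gamma$ reverses the usual role of overlap. Take $\beta=2$, $\sigma=n^{-1/8}$ and $m=0$. If the density is bounded away from zero, the minimax risk has order $n^{-1/6}L^{-2}$. If it vanishes at the target with any order $\kappa\in(0,2]$, the order is $n^{-1/4}L^{-1}$. Theorem 2 gives a stronger contrast when doses outside a neighborhood of the target are unrestricted. Then the target is unidentified for $\kappa=0$, while for $\kappa>0$ and $\beta\le2$ the unknown scale costs only a constant factor.

Sections 2 and 3 give related work and the model. Section 4 states the main results, Section 5 the procedure, and Section 6 the converse. Sections 7 and 8 discuss them. All proofs are in the appendices.

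## 2 Related work

The closest work is [S], from which we take the model, the scale (1), and the polynomial packets used in the known-scale lower bound. Its three regimes have precedents in Gaïffas (2005), Fan and Truong (1993) and Meister (2007). Huang and Zhang (2023) study dose-response estimation with a contaminated treatment.

Density deconvolution with unknown Gaussian variance was studied by Matias (2002), Butucea and Matias (2005) and Meister (2006). The last two papers obtain logarithmic rates under a lower bound on the Fourier transform of the signal. Schwarz and Van Bellegem (2010) prove identification and consistency when the latent law vanishes on a set of positive measure. Kneip et al. (2015) and Bertrand et al. (2019) use a support boundary. Lindsay (1989) and Wu and Yang (2020) estimate the variance in finite mixtures through moment positivity.

The principle that a latent law without a Gaussian factor identifies $\sigma$ is therefore known. The new contributions are the sharp frontier (3), honest adaptation to $\sigma$, and the dependence of the price on overlap.

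Schennach and Hu (2013) and Gassiat et al. (2022) allow an unknown error shape. The former require an independent additive outcome error. The latter require a dependence condition on the signal, and they treat integrated density loss. Our classes impose neither condition, but the error must be Gaussian.

Our estimator builds on local polynomial deconvolution (Delaigle et al., 2009) and on the complex representation of unbiased inverses (Stefanski, 1989). Its extra regressor is suggested by the small-variance expansion of Chesher (1991). Evdokimov and Zeleneev (2024) use related expansions together with instruments. The duality between moment matching and polynomial inequalities goes back, in statistics, to Lepski et al. (1999). Honest intervals cannot generally adapt to smoothness (Low, 1997). Here $\beta$ is known and the adaptation concerns $\sigma$.

## 3 Setup and assumptions

Constants $c,C>0$ depend only on $\beta,\kappa,p_{\min},c_{\rm lo},c_{\rm hi}$ and the noncoverage level $\alpha\in(0,1/2)$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide such constants. We write $\phi_s$ for the $N(0,s^2)$ density, and set $I=[-1/2,1/2]$, $w(t)=|t|^\kappa$ and $c_\kappa=(\kappa+1)2^\kappa$.

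Let $A$ be the latent dose, $a_0$ the target dose, and $T=A-a_0$.

**Assumption 1 (Sampling and channel).** We observe $n$ independent copies of $(X,V,Y)$. Here $X\in\{0,1\}$, $p_x=P(X=x)\ge p_{\min}$ with $0<p_{\min}\le1/2$, and $Y\in[0,1]$. The centered measurement is $V=T+\sigma Z$, with $Z\sim N(0,1)$ independent of $(X,T)$. Moreover $E[Y\mid X,T,Z]=\mu_X(T)$.

Under the causal conditions of [S], this holds with $\mu_x(t)=E[Y(a_0+t)\mid X=x]$; see [S, Lemma 1]. The target is
$$\theta=\sum_xp_x\mu_x(0)=E[Y(a_0)].$$
Our lower bounds use binary outcomes, which the threshold schedules of [S] realize.

**Assumption 2 (Design envelope).** On $I$, the conditional law $\nu_x$ of $T$ given $X=x$ has a density $g_x$ with $c_{\rm lo}w\le g_x\le c_{\rm hi}w$ almost everywhere. Here $\kappa\in[0,2]$ and $0<c_{\rm lo}<c_\kappa<c_{\rm hi}$.

**Assumption 3 (Smoothness).** Let $\beta>0$ and $r=\lceil\beta\rceil-1$. On $I$, the derivatives of $\mu_x$ of orders $1,\dots,r$ are bounded by one, and $\mu_x^{(r)}$ is $(\beta-r)$-Hölder with constant one.

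**Definition 1 (Model classes).** The *local class* $\mathcal L_\sigma$ consists of the laws satisfying Assumptions 1–3. The *compact class* $\mathcal C_\sigma$ adds the requirement $T\in I$ almost surely. Their unions over $\sigma\in[0,1/4]$ are $\mathcal L$ and $\mathcal C$.

For $\beta\le1$, $\mathcal C_\sigma$ gives the observed experiment of [S]. Neither class requires any smoothness of $g_x$.

**Definition 2 (Calibration sample).** We also observe $m\ge0$ independent $N(0,\sigma^2)$ variables, independent of the records. Scaled differences of replicates on other subjects are an example.

## 4 Optimal estimation and interval length

**Definition 3 (Risk and honest length).** Put
$$R_{n,m}(\sigma)=\inf_{\hat\theta}\ \sup_{\sigma/2\le\sigma'\le\sigma}\ \sup_{P\in\mathcal C_{\sigma'}}E_P|\hat\theta-\theta|.$$
Let $H_{n,m}(\sigma)$ be the infimum of $\sup_{P\in\mathcal C_\sigma}E_P[\text{length}]$ over connected intervals with coverage at least $1-\alpha$ on all of $\mathcal C$. Define $R^\circ_n(\sigma)$ and $H^\circ_n(\sigma)$ in the same way for the local class, with $m=0$.

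Let $b^\circ_{n,\sigma}$ be given by the first two branches of (1), with the second extended to all $\sigma>n^{-1/d}$.

**Theorem 1 (Frontier with unknown error scale).** *Under Assumptions 1–3 there is $n_0$ such that, for all $n\ge n_0$, $m\ge0$ and $\sigma\in[0,1/4]$,*
$$R_{n,m}(\sigma)\asymp H_{n,m}(\sigma)\asymp\rho_{n,m,\sigma}.$$
*One estimator and one interval, neither depending on $\sigma$, attain the upper bounds. If $\sigma$ is known, the optimal risk and honest length over $\mathcal C_\sigma$ have order $b_{n,\sigma}^\beta$.*

**Table 1: Optimal order in the compact class without calibration data**

| Error scale | $\kappa=0$ | $0<\kappa\le2$ |
|---|---|---|
| $\sigma=n^{-a}$, $0<a<1/d$ | $(\sigma/\sqrt L)^\beta+(\sigma L^{-3/2})^{2\beta/(\beta+1)}$ | $(\sigma/\sqrt L)^\beta+\sigma^2L^{-3}$ |
| Fixed $\sigma>0$ | $(\log L/L)^{\min\{\beta,\,4\beta/(\beta+1)\}}$ | $(\log L/L)^{\min\{\beta,4\}}$ |
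| Known-scale order at every $\sigma$ | iff $\beta\le1$ | iff $\beta\le2$ |

The last row follows from the first row and the inequality $\tau_{n,\sigma}\lesssim b_{n,\sigma}$.

**Theorem 2 (A zero of the design replaces calibration).** *Consider the local class.*

- **(Weak overlap.)** *If $0<\kappa\le2$ and $\beta\le2$, then $R^\circ_n(\sigma)\asymp H^\circ_n(\sigma)\asymp(b^\circ_{n,\sigma})^\beta$ for $n\ge n_0$, uniformly in $\sigma\in[0,1/4]$. One procedure attains this order for all $\sigma$, and knowing $\sigma$ does not improve it.*
- **(Strong overlap.)** *If $\kappa=0$, then for every $\beta>0$ and $\sigma\in(0,1/4]$ there are laws in $\mathcal L_\sigma$ and in $\mathcal L_{\sigma'}$, with $\sigma/2\le\sigma'<\sigma$, that have the same distribution of $(X,V,Y)$ and different causal means.*

The scale $\tau_{n,\sigma}$ is sharp for the variance itself.

**Proposition 1 (Estimating the error variance).** *For $m=0$, $n\ge n_0$ and $n^{-1/3}\le\sigma\le1/4$, the minimax absolute risk for the error variance over $\bigcup_{\sigma/2\le\sigma'\le\sigma}\mathcal C_{\sigma'}$ has order $\tau_{n,\sigma}^2$. For fixed $\sigma>0$, this is $(\log\log n/\log n)^4$.*

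We record some elementary properties of the scales. For large $n$, each $f\in\{b_{n,\cdot},b^\circ_{n,\cdot},\tau_{n,\cdot}\}$ satisfies
$$f(\sigma)\lesssim f(\lambda\sigma)\lesssim\lambda f(\sigma)\qquad(\lambda\ge1,\ \lambda\sigma\le1/4).\tag{4}$$
This follows from $\log(e+\lambda y)\le(1+\log\lambda)\log(e+y)$ and the comparability of adjacent branches at their thresholds. Also $n^{-1/d}+\tau_{n,\sigma}\lesssim b_{n,\sigma}$ and $n^{-1/d}+\sigma/\sqrt L\lesssim b^\circ_{n,\sigma}$.

## 5 Observable estimation and honest intervals

### 5.1 Inverse weights

Call a real function *band-limited* if its Fourier transform is smooth and compactly supported. For a polynomial or band-limited $K$, put $K^{[s]}(v)=EK(v+isZ)$. Then
$$EK^{[s]}(t+\sigma Z)=EK(t+\sqrt D\,Z),\qquad D=\sigma^2-s^2,\tag{5}$$
where $\sqrt D$ is imaginary if $D<0$.

### 5.2 Calibration from the records

We test a trial scale $s$ by asking whether deconvolution at that scale leaves too much mass where the design has little or none. Let $\mathsf T_k$ be the Chebyshev polynomial and set
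$$F_k(x)=\frac{1-\mathsf T_k(x)}{k^2(1-x)}.$$
Fix a band-limited $K_0\ge0$ with $K_0\ge1$ on $[-1,1]$. Define a floor $\sigma_0$, a step $\eta=\eta(s)$, a level $\varrho$ and a kernel $K_s$ as follows, with $\eta(0)=\sigma_0$ in both cases.

| Class | $\sigma_0$ | $\eta(s)$, $s>0$ | $\varrho$ | $K_s(t)$ |
|---|---|---|---|---|
| $\mathcal C$ | $n^{-1/\min(d,2)}$ | $C_3\tau_{n,s}$ | $\eta$ | $F_k(2t)^2$, $k=\lceil\eta^{-1/2}\rceil$ |
| $\mathcal L$, $\kappa>0$ | $n^{-1/d}$ | $C_3s/\sqrt L$ | $\eta^{\kappa+1}$ | $K_0(t/\eta)$ |

The grid starts at $s=0$. Each step replaces $s^2$ by $s^2+\eta(s)^2$, as long as $s\le1/4$. Split the first half of the records into $\lceil24L\rceil$ blocks of nearly equal size.

Reject $s$ if the median of the block means of $K_s^{[s]}(V)$ is at least $2C_0\varrho$. In class $\mathcal C$, also reject $s$ if some $V_i$ in the first half exceeds $1/2+3(s+\eta)\sqrt L$.

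Let $\hat s$ be the first grid point not rejected, or the last grid point if all are rejected. Put $\hat\tau=M\eta(\hat s)$. Lemma 2 fixes $C_0$, $C_3$ and $M$.

### 5.3 The estimator and interval

Lemma 4 supplies finitely many band-limited test functions $K_1,\dots,K_J$. Let $[-\Omega,\Omega]$ contain their spectra. In class $\mathcal L$, read $b^\circ$ for $b$ below.

**Algorithm 1.**

1. Put $\bar\sigma^2=\min\{1/16,\hat s^2+\hat\tau^2\}$. If $m=0$, set $s=\hat s$ and $\hat\tau_m=\hat\tau$. Otherwise project the mean square of the calibration sample onto $[\hat s^2,\bar\sigma^2]$ to obtain $s^2$, and set $\hat\tau_m=\min\{\hat\tau,\bar\sigma m^{-1/4}\}$.

2. Choose
$$h=C_1(b_{n,\bar\sigma}+\hat\tau)+1\{\kappa=0,\beta>1\}\,\hat\tau_m^{2/(\beta+1)}.$$

3. For band-limited $K$, put $\Lambda_K=(K(\cdot/h))^{[s]}$. In class $\mathcal C$ with $\bar\sigma>L^{-1/2}$, first replace $K(\cdot/h)$ by its Taylor polynomial at zero of degree $k-1$, where $k=\lceil e^2\Omega/h\rceil$.

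4. For each stratum $x$, let $\hat G(K)$ and $\hat Q(K)$ be the second-half means of $h^{-\kappa-1}1\{X=x\}\Lambda_K(V)$ and $h^{-\kappa-1}1\{X=x\}Y\Lambda_K(V)$.

5. Minimize
$$\sum_{j\le J}\Big(\hat Q(K_j)-\sum_{i=0}^r\xi_i\hat G(u^iK_j)-\xi_*\hat G(K_j')\Big)^2$$
over coefficients in $[-1,1]$. The term in $\xi_*$ is included only when $\kappa>0$. Call the fitted intercept $\hat\mu_x$.

6. Let $\hat\theta$ be $\sum_x\hat p_x\hat\mu_x$ clipped to $[0,1]$, where $\hat p_x$ is the second-half frequency. With $\hat E=C_*(h^\beta+\hat\tau_m^\gamma)$, report the interval $[\hat\theta-2\hat E/\alpha,\hat\theta+2\hat E/\alpha]\cap[0,1]$. For $n<n_0$, report $[0,1]$.

**Theorem 3 (Observable upper bounds).** *For suitable constants, the interval has coverage at least $1-\alpha$ on $\mathcal C$ at every $n$. For $n\ge n_0$, its expected length and $E|\hat\theta-\theta|$ are $O(\rho_{n,m,\sigma})$, uniformly on $\mathcal C_\sigma$. If $\kappa>0$ and $\beta\le2$, the local version has the same properties on $\mathcal L$ with rate $(b^\circ_{n,\sigma})^\beta$.*

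## 6 Observed-law lower bounds

The converse has two parts. The first changes the curve at a fixed error scale. The second changes the error scale, and alters the design and curve to conceal the change.

**Theorem 4 (Observed lower witnesses).** *For every $\epsilon>0$ there are $c>0$ and $n_0$ such that the following pairs exist for all $n\ge n_0$, $m\ge0$ and $\sigma\in[0,1/4]$. In each pair, the laws of the complete data are within total variation $\epsilon$.*

- **(a)** *Two laws in $\mathcal C_\sigma$ whose causal means differ by at least $cb_{n,\sigma}^\beta$, and two laws in $\mathcal L_\sigma$ whose causal means differ by at least $c(b^\circ_{n,\sigma})^\beta$.*
- **(b)** *If $\sigma\ge1/n$, a law in $\mathcal C_\sigma$ and a law in $\mathcal C_{\sigma_2}$, with $\sigma_2\ge\sigma/2$ and $\sigma^2-\sigma_2^2\ge c\tau_{n,m,\sigma}^2$. If $\kappa>0$ or $\beta>1$, their causal means differ by at least $c\tau_{n,m,\sigma}^\gamma$.*

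## 7 Discussion

An error $D$ in the assumed variance leaves a blur of variance $D$ in the deconvolved law. To first order, this adds $D\mu'g'/g+D\mu''/2$ to a smooth regression curve.

Under strong overlap, a bump of width $h$ in $g$ makes the first term of size $D/h$. This can be mistaken for part of a Hölder curve when $D/h\asymp h^\beta$, which gives the loss $D^{\beta/(\beta+1)}$.

Near a zero of $g$, the function $g'/g$ cannot resemble a polynomial. Step 5 of Algorithm 1 therefore separates the first term from the curve. Only a loss of order $D$ remains, and Theorem 4 shows that it is unavoidable.

Formula (3) also values a calibration study. For $0<\sigma\le L^{-1/2}$, calibration cannot improve the order unless $m\gg L^6$. When $\tau_{n,\sigma}^\gamma\gg b_{n,\sigma}^\beta$, the known-scale order is restored exactly when $m\gtrsim\sigma^4b_{n,\sigma}^{-4\beta/\gamma}$. For $\beta=2$ and $\sigma=n^{-1/8}$, this requires $m\gtrsim n^{1/4}L^3$ when $\kappa=0$. No calibration sample is needed when $\kappa>0$.

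## 8 Limitations and future work

The error is exactly Gaussian and homoscedastic. The exponents and envelope constants are known, as is the support or the location of the zero. The test functions come from a compactness argument, and the constants are not optimized. They need not stay bounded as $\kappa\downarrow0$.

For the local class with $\beta>2$, we have not determined the sharp rate. Continuous confounders and simultaneous bands are also left open.

# Appendices

Throughout, $n$ is sufficiently large.

## A Calibration and observable risk certificates

**Lemma 1 (Local mass and inverse moments).** *Let $P\in\mathcal L_\sigma$, $0\le u\le1/4$ and $0<h\le1$. Then*
$$E(1+|T+uZ|/h)^{-5}\lesssim h(h+u)^\kappa,\qquad P(|T+uZ|\le h)\gtrsim hu^\kappa\quad\text{if }h\le u.$$
*For fixed band-limited $K$,*
$$E\{(K(\cdot/h))^{[s]}(V)\}^2\lesssim h(h+\sigma)^\kappa\exp(Cs^2/h^2).$$

*Proof.* On $|v|\le1/4$, the density of $T+uZ$ is at most
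$$c_{\rm hi}E|v-uZ|^\kappa+\phi_u(1/4)\lesssim(|v|+u)^\kappa,$$
where the second term is absent if $u=0$. The region $|v|>1/4$ contributes $O(h^5)$ to the first expectation. For $|v|\le u$, doses in $[u,2u]$ contribute at least $cu^\kappa$ to the density. This proves the first two bounds.

In the variable $v/h$, the inverse weight has Fourier transform $\hat K(\omega)e^{s^2\omega^2/(2h^2)}$. This has compact support, and its first three derivatives are $O(e^{Cs^2/h^2})$. The weight is therefore $O(e^{Cs^2/h^2}(1+|v|/h)^{-3})$. Apply the first bound. ∎

**Lemma 2 (Calibration).** *In $\mathcal C$, and in $\mathcal L$ when $\kappa>0$, the constants can be chosen so that*
$$\hat s^2\le\sigma^2\le\hat s^2+\hat\tau^2$$
*with probability at least $1-n^{-2}$.*

*Proof.* For a grid point $s\le\sigma$, write $D=\sigma^2-s^2$. By (5), the test statistic estimates $\psi=EK_s(T+\sqrt DZ)$. We establish
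$$D\le\eta^2\ \Rightarrow\ \psi\le C_0\varrho,\qquad D\ge M^2\eta^2\ \Rightarrow\ \psi\ge4C_0\varrho,\tag{6}$$
with $C_0\ge1$. In these two cases we also seek
$$EK_s^{[s]}(V)^2\le n^{1-\epsilon_0}\max(\varrho,\psi)^2\tag{7}$$
for a fixed $\epsilon_0>0$.

1. **Local class.** Lemma 1 gives $\psi\lesssim\eta^{\kappa+1}$ when $D\le\eta^2$, and $\psi\gtrsim\eta D^{\kappa/2}$ when $D\ge\eta^2$. Since $\kappa>0$, (6) follows for large $M$.

   Put $\epsilon_0=\beta/(2d)$ and take $C_3\ge1$ large. Lemma 1 and $\sigma\le\sqrt L\eta+\sqrt D$ bound the second moment by $CLn^{\epsilon_0}\eta(\eta+\sqrt D)^\kappa$. In both cases of (6), $\max(\varrho,\psi)\gtrsim\eta(\eta+\sqrt D)^\kappa$. Finally, $n\eta^{\kappa+1}\ge n^{4\epsilon_0}L^{-3/2}$. This proves (7).

2. **The edge kernel.** We have $|F_k|\le1$ on $[-1,1]$ and $F_k\ge1$ on $[1,\infty)$. For complex $x$ at distance at most $2y$ from $[-1,1]$, the Bernstein–Walsh inequality bounds both $|\mathsf T_k(x)|$ and $|F_k(x)|$ by $e^{k\Gamma(y)}$, where
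$$\Gamma(y)=\operatorname{arccosh}(1+2y)\le\min\{2\sqrt y,\log(2+4y)\}.$$
   Thus $(1+k^2|1-x|)|F_k(x)|\le3e^{k\Gamma(y)}$. Integrating against the bounded dose density gives, for $z\in\mathbb C$ and $j=1,2$,
$$E|K_s(T+z)|^j\lesssim\eta\,e^{2jk\Gamma(|z|)}.\tag{8}$$
   If $D\le\eta^2$, then $k^2\sqrt D\le4$, and (8) gives $\psi\lesssim\eta$. For all $D$,
$$\psi\ge P(T+\sqrt DZ\ge1/2)\gtrsim\sqrt D.$$
   This proves (6).

3. **Scales far below the truth.** Put $\epsilon_0=\{1-1/\min(d,2)\}/4$ and $C_4=3/\sqrt{\epsilon_0}$. If $\sigma>C_4(s+\eta)$, then $\sigma\ge\sigma_0$ and
$$P\{V>1/2+3(s+\eta)\sqrt L\}\gtrsim\sigma P(Z\ge3\sqrt L/C_4+1)\gtrsim\sigma_0n^{-\epsilon_0}=n^{3\epsilon_0-1}.$$
   The overshoot rule therefore rejects with probability at least $1-n^{-3}$, and (7) is not needed. If instead $D\le\eta^2$, that rule rejects with probability at most $ne^{-9L/2}$.

4. **The edge second moment.** Suppose $\sigma\le C_4(s+\eta)$. Apply (8) with $z=\sigma Z+isZ'$, where $Z'$ is an independent standard normal. Since $Ee^{(Z^2+Z'^2)/4}=2$,
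$$EK_s^{[s]}(V)^2\lesssim\eta\exp\Big[\sup_{y\ge0}\{4k\Gamma(\sigma y)-y^2/4\}\Big].$$
   The first bound on $\Gamma$ makes the supremum at most $C(\sigma/\eta)^{2/3}$. This is $O(1)$ for $s=0$, and at most $CC_3^{-2/3}L$ for $0<s\le L^{-1/2}$.

   For $s>L^{-1/2}$, the second bound makes the supremum at most
$$4k\log(2+4\sigma\sqrt L)+16k^2/L\le CC_3^{-1/2}L.$$
   For large $C_3$, the second moment is thus $O(\eta n^{\epsilon_0})$. Since $n\eta\ge n^{4\epsilon_0}L^{-2}$, (7) follows.

5. **Conclusion.** Under (7), Chebyshev's inequality puts each block mean within $\max(\varrho,\psi)/2$ of $\psi$ with probability at least $3/4$. By Hoeffding's inequality, the median fails to be this close with probability at most $n^{-3}$.

   Since $\eta(s)\gtrsim sL^{-2}$, the grid has $O(L^5)$ points. Hence the following holds with probability at least $1-n^{-2}$. The largest grid point not exceeding $\sigma$ is accepted, and every grid point with $D\ge M^2\eta^2$ is rejected. This is the claim. ∎

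For band-limited $K$ and real $\vartheta$, let $K_\vartheta$ have Fourier transform $\hat K(\omega)e^{-\vartheta\omega^2/2}$. In the next lemma and the proof of Theorem 3, a subscript $\vartheta$ always denotes this smoothing.

**Lemma 3 (Cost of inversion).** *Fix a band-limited $K$ with spectrum in $[-\Omega,\Omega]$. Suppose $s,\sigma\le\bar\sigma\le1/4$ and $\vartheta=(\sigma^2-s^2)/h^2\in[-1,1]$. Suppose $h\ge C_1b_{n,\bar\sigma}$, with $b^\circ$ in class $\mathcal L$, where $C_1$ is large and $h$ is sufficiently small. Then, for $t$ in the dose support,*
$$|E\Lambda_K(t+\sigma Z)-K_\vartheta(t/h)|\lesssim h^{\beta+\kappa+1},\qquad E\Lambda_K(V)^2\lesssim nh^{2(\beta+\kappa+1)}.$$

*Proof.*

1. **Without Taylor truncation.** The first difference is zero by (5). Lemma 1 bounds the second moment by $Ch^{\kappa+1}e^{C\bar\sigma^2/h^2}$, so it suffices to show $e^{C\bar\sigma^2/h^2}\lesssim nh^d$.

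   This is immediate if $\bar\sigma\le n^{-1/d}$. Otherwise put $N=n\bar\sigma^d\ge1$. For large $C_1$, the left side is at most $(e+N)^{1/2}$. The right side is at least $N\{\log(e+N)\}^{-d/2}\gtrsim(e+N)^{1/2}$.

2. **With Taylor truncation.** We use $|K^{(j)}(0)|\le C\Omega^j$ and $\|Z\|_{L^j}\le\sqrt j$. By (5), the first difference is at most
$$C\sum_{j\ge k}\Big(\frac{e\Omega}{2hj}+\frac{e\Omega}{\sqrt j}\Big)^j\lesssim e^{-k}\lesssim h^{\beta+\kappa+1}.$$
   Minkowski's inequality gives
$$\|\Lambda_K(V)\|_{L^2}\lesssim\sum_{j<k}\frac{\{(\Omega/h)(1/2+3\bar\sigma\sqrt k)\}^j}{j!}\le e^k(1+\bar\sigma\sqrt k)^k.$$
   Here $k\le CL/\{C_1\log(e+\bar\sigma^2L)\}$. The last expression is therefore $O(n^{1/8})$ for large $C_1$. Since $h\ge1/L$, the second claim follows. ∎

The next lemma is the reason for the two values of $\gamma$.

**Lemma 4 (Uniform identification of the local regressors).** *There are band-limited $K_1,\dots,K_J$ and $c>0$ with the following property. For every measurable $g$ satisfying $c_{\rm lo}w\le g\le c_{\rm hi}w$ on $\mathbb R$,*
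$$\max_j\Big|\int\Big(\sum_{i=0}^r\xi_iu^iK_j+\xi_*K_j'\Big)g\,du\Big|\ge c\|\xi\|.$$
*When $\kappa=0$, the coordinate $\xi_*$ is omitted.*

*Proof.* Put $p(u)=\sum_i\xi_iu^i$. The integral is the pairing of $K_j$ with the tempered distribution $pg-\xi_*g'$. This distribution is nonzero whenever $\xi\ne0$.

That is clear if $\xi_*=0$. If $\xi_*\ne0$ and the distribution vanished, then $g$ would equal a constant times $\exp(\int p/\xi_*)$ almost everywhere. Such a function is identically zero or is bounded away from zero near the origin. Both possibilities contradict the envelope when $\kappa>0$.

Band-limited functions are dense in the Schwartz space, so one of them has a nonzero pairing. The set of ratios $g/w$ is weak-* compact in $L^\infty$, and the unit sphere in $\xi$ is compact. Each pairing is jointly continuous on their product. A finite subcover gives the functions $K_j$, and continuity gives $c>0$. ∎

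## B Weighted packets and the observed-experiment converse

### B.1 Packets

We use the following result from [S, Definition 15 and Theorem 4], which rests on Petrushev and Xu (2005). For $\kappa\in[0,2]$ and each $N\ge4$, there is a polynomial $\psi_N$ of degree at most $4N+8$ with $\psi_N(0)=1$ and $|\psi_N|\le C$ on $[-1,1]$. It satisfies $\int_{-1}^1|\psi_N|w\le CN^{-\kappa-1}$ and $\int_{-1}^1u^j\psi_Nw=0$ for $j<cN$.

**Lemma 5 (Smooth packets).** *For every integer $J\ge1$ there is $\Psi\in C^{r+1}(\mathbb R)$, supported in $[-1,1]$, such that*
$$\Psi(0)=1,\quad\|\Psi^{(j)}\|_\infty\lesssim J^j\ \ (j\le r+1),\quad\int|\Psi|w\lesssim J^{-\kappa-1},\quad\int u^j\Psi w=0\ \ (j<J).$$

*Proof.* Take $\Psi=(1-u^2)_+^{r+2}\psi_N$, with $N$ a large constant multiple of $J$. The extra factor uses only $2r+4$ of the vanishing moments. Bernstein's inequality gives $|\psi_N^{(j)}(u)|\le C_jN^j(1-u^2)^{-j/2}$. Leibniz's rule then bounds the derivatives of $\Psi$ and shows that they vanish at $\pm1$. ∎

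### B.2 Concealing a change of variance

Fix $\sigma\ge1/n$ and put $y=\sigma^2L$. Let $1/(2\ell)$ be the smallest odd integer at least $50/\min(\sqrt y,1)$. For a large constant $M_0$ and a small constant $\varepsilon$, set
$$k=\Big\lceil\frac{M_0L}{\log(e+y)}\Big\rceil,\qquad D=\varepsilon\min\Big\{\frac{\ell^2}{k^4},\frac{\sigma^2}{\sqrt m}\Big\},\qquad\sigma_2^2=\sigma^2-D.$$
Then $D\asymp\varepsilon\tau_{n,m,\sigma}^2$ and $\sigma_2\ge\sigma/2$. Also $e^{-c/D}\le n^{-4}$ for every fixed $c>0$.

Write $\mathsf Hf=f*\phi_{\sqrt D}$. Call $f$ *negligible* if $\|f*\phi_{\sigma_2}\|_1=O(n^{-2})$.

Tile $I$ by the $O(n)$ windows $I_j=[(2j-1)\ell,(2j+1)\ell]$. Write $\|p\|_j=\int_{I_j}|p|w$. For a doubling weight $W$ on $[-1,1]$, every polynomial $p$ of degree at most $k$ satisfies $\int|p'|W\le Ck^2\int|p|W$ (Mastroianni and Totik, 2000, Section 7). The weight $|u|^\kappa$ is doubling, and $w$ varies by a bounded factor on each noncentral window. Hence
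$$\|p'\|_j\le Ck^2\ell^{-1}\|p\|_j.\tag{9}$$

Call $f$ a *local null* if the following two conditions hold.

- $\int t^if=0$ for $i\le k-2$.
- $|f|\le\lambda_1+\lambda_2*\phi_{\sqrt{2D}}$, where $\lambda_1,\lambda_2\ge0$ have bounded mass and are carried by one window.

**Lemma 6 (Local nulls and repairs).**

- **(i)** *For large $M_0$, a sum of $O(n)$ local nulls is negligible.*
- **(ii)** *Let $f$ be supported on $I_j$ with $|f|\lesssim w$. There is $u$ supported on $I_j$, with $|u|\lesssim\varepsilon w$, such that $\mathsf Hf-f-u$ is a local null. So is its product with any quadratic polynomial having bounded coefficients.*

*Proof.*

1. The absolute moment of order $i$ of a local null, taken about the center of its window, is at most $C(\ell+\sqrt{2Di})^i$. Expand the Gaussian density in Hermite polynomials and use $E|\mathrm{He}_i(Z)|\le\sqrt{i!}$. This gives
$$\|f*\phi_{\sigma_2}\|_1\lesssim\sum_{i\ge k-1}\frac{(\ell+\sqrt{2Di})^i}{\sigma_2^i\sqrt{i!}}\le\sum_{i\ge k/2}\Big(\frac{C\ell}{\sigma\sqrt k}\Big)^i.$$
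   Now
$$\frac{\ell^2}{\sigma^2k}\le\frac{\min(1,1/y)\log(e+y)}{M_0}\le\frac{4}{M_0\sqrt{e+y}}.$$
   For large $M_0$, the sum is $O((e+y)^{-k/8})=O(n^{-4})$. This proves (i).

2. On polynomials, $\mathsf H=\exp(D\partial^2/2)$. By (9), $\|\mathsf Hp-p\|_j\lesssim\varepsilon\|p\|_j$ for $\deg p\le k$. The functional $p\mapsto\int(\mathsf Hp-p)f$ therefore has norm $O(\varepsilon)$ on this subspace of $L^1(I_j,w)$.

   The Hahn–Banach theorem represents it as $\int pu$ with $|u|\lesssim\varepsilon w$. Thus $\mathsf Hf-f-u$ annihilates polynomials of degree at most $k$. Multiplication by a quadratic uses two of these moments and preserves the domination. ∎

### B.3 A design that conceals curvature at its zero

Let $\mathsf S=2t\partial-2\kappa-D\partial^2$. The identity $t\mathsf H=\mathsf H(t-D\partial)$ gives
$$\mathsf H(t^2g)-\{t^2+(2\kappa+1)D\}\,\mathsf Hg=D\,\mathsf H\mathsf Sg.\tag{10}$$
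If $\mathsf Sg$ is invisible, blurring therefore shifts a quadratic curve by a constant. We construct such a $g$ inside the envelope.

**Lemma 7 (Central profile).** *Let $0<\kappa\le2$. For small $\varepsilon$ there is $\tilde g$ on $\mathbb R$ such that $|\tilde g-w|\lesssim\varepsilon w$ and $D\mathsf H\mathsf S\tilde g$ is a local null on $I_0$. Each derivative of $\tilde g$ is uniformly bounded on $0.02\le|t|\le1$.*

*Proof.*

1. **Outside the central window.** For $t>0$, put $B(t)=E(t+i\sqrt{D/2}\,Z)^\kappa$, using the principal branch. This is real. Gaussian integration by parts gives $tB'=\kappa B+(D/2)B''$, that is, $\mathsf SB=0$. Since $\kappa\le2$, Taylor's formula gives
$$|B^{(j)}(t)-(t^\kappa)^{(j)}|\le C_jDt^{\kappa-j-2}.\tag{11}$$
   Set $\tilde g(t)=B(|t|)$ for $|t|>\ell$. Applying $\mathsf S$ to this outer part gives a distribution supported at $\pm\ell$. Its value on a polynomial $p$ is
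$$\mathcal B(p)=\{2\ell B(\ell)-DB'(\ell)\}\{p(\ell)+p(-\ell)\}+DB(\ell)\{p'(\ell)-p'(-\ell)\}.$$

2. **The required moments.** Put $\mathcal Ap=(tp)'+\kappa p$. The adjoint of $\mathsf S$ is $-(2\mathcal A+D\partial^2)$. We therefore need
$$\int_{I_0}\tilde g\,(\mathcal Ap+Dp''/2)=\mathcal B(p)/2\qquad(\deg p\le k).\tag{12}$$
   Write $f=\mathcal Ap$, so that $p(t)=\int_0^1v^\kappa f(vt)\,dv$. Differentiation and a change of variables give
$$\|p''\|_0\le\|f''\|_0,\qquad\ell^\kappa|p'(\pm\ell)|\le\ell^{-1}\|f'\|_0.$$
   Integration also gives $\int_{I_0}fw=\ell^{\kappa+1}\{p(\ell)+p(-\ell)\}$.

   Put $q=f+Dp''/2$. By (9), $\|q-f\|_0\lesssim\varepsilon\|f\|_0$. For small $\varepsilon$, the map $p\mapsto q$ is thus a bijection of the polynomials of degree at most $k$. The preceding bounds and (11) yield
$$\Big|\mathcal B(p)/2-\int_{I_0}qw\Big|\lesssim\varepsilon\|q\|_0.$$
   The Hahn–Banach theorem now gives $\tilde g=w+u$ on $I_0$, with $|u|\lesssim\varepsilon w$, satisfying (12).

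3. **Conclusion.** The distribution $\mathsf S\tilde g$ is supported in $I_0$ and annihilates polynomials of degree at most $k$. Hence $D\mathsf H\mathsf S\tilde g$ has the required vanishing moments.

   This function is a sum of measures of bounded mass on $I_0$, convolved with $\phi_{\sqrt D}$, $\sqrt D\phi'_{\sqrt D}$ or $D\phi''_{\sqrt D}$. Each of these kernels is dominated by $C\phi_{\sqrt{2D}}$. The remaining claims follow from (11), since $D/\ell^2\le\varepsilon$ and $\ell\le0.01$. ∎

## C Proofs of the main results

### Proof of Theorem 3

1. **Conditioning.** Condition on the first half of the records, within the event of Lemma 2. Both $s$ and $\sigma$ lie in $[\hat s,\bar\sigma]$. Thus $D=\sigma^2-s^2$ satisfies
$$|D|\le\hat\tau^2\le h^2/C_1^2,\qquad E|D|\le\sqrt2\,\hat\tau_m^2,$$
   where the expectation is over the calibration sample. Condition temporarily on that sample too, and put $\vartheta=D/h^2$. The bandwidth tends to zero uniformly as $n\to\infty$.

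   For a stratum $x$, define
$$G(K)=\frac{p_x}{h^{\kappa+1}}\int K_\vartheta(t/h)\,\nu_x(dt),\qquad Q(K)=\frac{p_x}{h^{\kappa+1}}\int K_\vartheta(t/h)\mu_x(t)\,\nu_x(dt).$$
   By Lemma 3, each empirical moment in Algorithm 1 estimates its counterpart with expected absolute error $O(h^\beta)$.

2. **The design matrix.** Let $g(u)=h^{-\kappa}g_x(hu)$ for $hu\in I$, and $g(u)=c_{\rm lo}|u|^\kappa$ otherwise. Rapid decay of the test functions gives
$$G(K)=p_x\int Kg+O(|\vartheta|+h).$$
   Let $\mathbf G$ be the population version of the design matrix in Step 5 of the algorithm. By Lemma 4, its smallest singular value is bounded below once $C_1$ and $n$ are large.

3. **The expansion.** The Taylor polynomial of $\mu_x$ at zero, of degree $r$, has remainder $O(|t|^\beta)$. This also holds outside $I$, because $0\le\mu_x\le1$. The remainder contributes $O(h^\beta)$ to $Q(K)$.

   For the polynomial terms, use
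$$u^iK_\vartheta=\{(u-\vartheta\partial)^iK\}_\vartheta.$$
   For $i\ge2$, replacing $(u-\vartheta\partial)^iK$ by $u^iK$ costs $O(h^i|\vartheta|)=O(|D|)$. Consequently,
$$Q(K_j)=\sum_{i=0}^r\xi_iG(u^iK_j)+\xi_*G(K_j')+O(h^\beta+1\{\beta>1\}|D|).$$
   Here $\xi_i=\mu_x^{(i)}(0)h^i/i!$. The last coefficient is $\xi_*=-\mu_x'(0)D/h$ if $\beta>1$, and zero otherwise. All coefficients lie in $[-1,1]$.

   When $\kappa=0$ and $\beta>1$, dropping the term in $\xi_*$ adds $O(|D|/h)$ to the remainder.

4. **Estimation error.** Write $\mathbf Q=(Q(K_j))_j$. The minimizing property and Step 2 give
$$\|\hat\xi-\xi\|\lesssim\|\mathbf Q-\mathbf G\xi\|+\|\hat{\mathbf Q}-\mathbf Q\|+\|\hat{\mathbf G}-\mathbf G\|.$$
   Average over the second half and the calibration sample. If $\kappa=0$ and $\beta>1$, the choice of $h$ gives $\hat\tau_m^2/h\le\hat\tau_m^\gamma$. The stratum frequencies contribute $O(n^{-1/2})=O(h^\beta)$. For large $C_*$, the conditional expected error of $\hat\theta$ is therefore at most $\hat E$.

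5. **Coverage and rate.** By Markov's inequality, the noncoverage probability is at most $\alpha/2+n^{-2}\le\alpha$.

   In class $\mathcal C$, on the event of Lemma 2, (4) gives
$$\bar\sigma\lesssim\sigma+\sigma_0,\qquad\hat\tau\lesssim\tau_{n,\sigma}+\sigma_0\lesssim b_{n,\sigma},\qquad\hat\tau_m\lesssim\tau_{n,m,\sigma}+\sigma_0.$$
   Moreover $\sigma_0\le n^{-1/d}$. Since $\gamma\ge\min(\beta,1)$, also $\sigma_0^\gamma\le n^{-\beta/d}$. Thus $\hat E\lesssim\rho_{n,m,\sigma}$.

   In class $\mathcal L$, $\hat\tau\lesssim\sigma/\sqrt L+\sigma_0\lesssim b^\circ_{n,\sigma}$. For $\kappa>0$ and $\beta\le2$, this gives $\hat E\lesssim(b^\circ_{n,\sigma})^\beta$.

   The complementary event contributes at most $n^{-2}$ to the risk and expected length. ∎

### Proof of Theorem 4

Give the two strata equal probabilities, the same design and the same curve. Take $Y$ Bernoulli with mean $\mu(T)$.

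**Part (a).** This follows the known-scale argument of [S], using Lemma 5.

1. **Profiles.** For a radius $\ell$ and an integer $J$, put $h=\ell/J$ and $\delta(t)=\varepsilon h^\beta\Psi(t/\ell)$. Its derivatives of order $j\le r+1$ are $O(\varepsilon h^{\beta-j})$. By interpolation, the curves $1/2\pm\delta$ satisfy Assumption 3 for small $\varepsilon$. Their targets differ by $2\varepsilon h^\beta$.

   First take $g=c_\kappa w1_I$ and $\ell\le1/2$. Put $v=g\delta$, so that $\|v\|_1\lesssim\varepsilon h^{\beta+\kappa+1}$.

2. **Divergence.** Compare either model with the constant curve $1/2$. Data processing gives $\chi^2\le4\int g\delta^2$.

   For $\sigma>0$, we also have $\chi^2=4\int(v*\phi_\sigma)^2/(g*\phi_\sigma)$. Restricting the convolution to $[0,\sigma]$ or $[-\sigma,0]$ shows that $g*\phi_\sigma\gtrsim\sigma^{\kappa+1}\phi_\sigma$. The Hermite expansion and the vanishing moments give
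$$\chi^2\lesssim\varepsilon^2\sigma^{-\kappa-1}h^{2\beta+2\kappa+2}\sum_{j\ge J}\frac{(\ell/\sigma)^{2j}}{j!}.\tag{13}$$

3. **The three regimes.**
   - For $\sigma\le n^{-1/d}$, take $J=1$ and $\ell=n^{-1/d}$. Then $\int g\delta^2\lesssim\varepsilon^2/n$.
   - For $n^{-1/d}<\sigma\le L^{-1/2}$, take $J=\lceil\log(e+n\sigma^d)\rceil$ and $\ell=\sigma\sqrt J/4\le1/2$. The sum in (13) is at most $2e^{-J}$, and $h\le\sigma$. Hence $\chi^2\lesssim\varepsilon^2\sigma^de^{-J}\le\varepsilon^2/n$.
   - For $y=\sigma^2L>1$, take $\ell=1/4$ and $J=\lceil4L/\log(e+y)\rceil$. Then $\sigma^2J\ge\sqrt{e+y}$, so the sum is $O((e+y)^{-J/2})=O(n^{-2})$. Also $\sigma^{-\kappa-1}\le L^{3/2}$.

   In each regime, $h\asymp b_{n,\sigma}$ and $n\chi^2\lesssim\varepsilon^2$. The total variation between the two samples is at most $(e^{n\chi^2}-1)^{1/2}$. The calibration sample has the same law under both models.

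4. **The local class.** Only $\sigma>L^{-1/2}$ remains. Use the second choice of $J$ and $\ell$, now without a restriction on $\ell$. Fix $c'\in(c_{\rm lo},c_\kappa)$ and put $v=c'w\delta$ on $\mathbb R$.

   Take $g=c'w$ on $I$. Outside $I$, take $g=2|v|$ plus a positive function carrying the remaining mass. This is possible because $\|v\|_1\to0$. The curves $1/2\pm v/g$ are admissible, (13) is unchanged, and $h\asymp b^\circ_{n,\sigma}$.

**Part (b).** Use the parameters of Appendix B.2. We construct $(g_1,\mu_1)$ with error scale $\sigma$ and $(g_2,\mu_2)$ with error scale $\sigma_2$ such that
$$\mathsf Hg_1-g_2\quad\text{and}\quad\mathsf H(\mu_1g_1)-\mu_2g_2\quad\text{are negligible.}\tag{14}$$
The laws of the $n$ records are then within total variation $O(n^{-1})$. The calibration samples have Kullback–Leibler divergence $O(mD^2/\sigma^4)=O(\varepsilon^2)$. So (14) gives the required closeness.

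5. **The first model.** Let $\varepsilon_1>0$ be small and put $\mu_1=1/2+\varepsilon_1q$, with $q$ smooth and zero for $|t|\ge0.3$.
   - If $\kappa>0$, take $q=t^2$ on $|t|\le0.2$. Let $g_1$ be the normalized restriction to $I$ of the function $\tilde g$ in Lemma 7.
   - If $\kappa=0$ and $\beta>1$, take $q$ odd with $q=t$ on $|t|\le0.2$. Put $h=D^{1/(\beta+1)}$ and $g_1=(1+\varepsilon_1\omega_h)1_I$. Here $\omega_h=\omega(\cdot/h)$, where $\omega$ is smooth, odd, supported in $[-1,1]$, and has $\omega'(0)=1$.
   - If $\kappa=0$ and $\beta\le1$, take $g_1=1_I$ and $q=0$.

6. **Cutoffs.** Choose smooth even functions $\zeta,\chi$ with values in $[0,1]$ as follows.
   - $\zeta=1$ on $0.1\le|t|\le0.4$, and $\zeta$ is supported in $0.05\le|t|\le0.45$.
   - $\chi=1$ on $0.18\le|t|\le0.32$, and $\chi$ is supported in $0.15\le|t|\le0.35$.

   Put $I'=\{0.025\le|t|\le1/2\}$. When $\kappa=0$, drop all the lower restrictions on $|t|$ in these three definitions.

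7. **The second design.** Apply Lemma 6(ii) to $f_j=(1-\zeta)g_11_{I_j}$. This gives $u_j$, which we take to be zero when $f_j=0$. Put
$$g_2=1_{I'}\mathsf H(\zeta g_1)+\sum_j(f_j+u_j).$$
   Then $\mathsf Hg_1-g_2$ is a sum of local nulls, plus a Gaussian tail of mass $O(e^{-c/D})$. It is therefore negligible. Normalizing $g_2$ changes it negligibly.

   If $\kappa>0$, the function $\zeta g_1$ has bounded derivatives, and $w$ is bounded below on $I'$. If $\kappa=0$, the bump has height $O(\varepsilon_1)$. In both cases $g_1$ and $g_2$ equal $c_\kappa w\{1+O(\varepsilon+\varepsilon_1)\}$ on $I$. They satisfy the envelope when $\varepsilon$ and $\varepsilon_1$ are small.

8. **The second curve.** On the support of $\chi$, let $R=\mathsf H(\zeta\mu_1g_1)/\mathsf H(\zeta g_1)$. Define
$$\mu^\natural(t)=\begin{cases}1/2+\varepsilon_1\{t^2+(2\kappa+1)D\},&\kappa>0\text{ and }|t|<1/4,\\1/2,&\text{otherwise,}\end{cases}\qquad\mu_2=\chi R+(1-\chi)\mu^\natural.$$
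   To verify the second part of (14), write
$$\mathsf H(\mu_1g_1)-\mu_2g_2=\mu_2(\mathsf Hg_1-g_2)+\chi\{\mathsf H(\mu_1g_1)-R\,\mathsf Hg_1\}+(1-\chi)\{\mathsf H(\mu_1g_1)-\mu^\natural\mathsf Hg_1\}.$$

   Each window with $f_j\ne0$ lies at distance at least $0.03$ from the support of $\chi$. Near that window, $\mu_2$ is a polynomial of degree at most two. The first term is thus a sum of local nulls, up to Gaussian tails.

   The second term is a Gaussian tail, because $\zeta=1$ within distance $0.05$ of the support of $\chi$.

   The third term is a Gaussian tail on $|t|\ge0.32$, because $\mu_1=1/2$ on $|t|\ge0.3$. If $\kappa>0$, (10) shows that its central part equals a bounded multiple of $D\mathsf H\mathsf S\tilde g$, up to Gaussian tails. This is a local null by Lemma 7.

   All these tails have $L^1$ norm $O(e^{-c/D})$. Lemma 6(i) now proves (14).

9. **Smoothness and separation for $\kappa>0$.** Since $\zeta g_1$ has bounded derivatives, $R-\mu_1=O(D)$ in $C^{r+1}$ on the support of $\chi$. Hence $\mu_2-\mu_1=O(D)$ in $C^{r+1}(I)$. Both curves are admissible for small $\varepsilon_1$, and
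$$\mu_2(0)-\mu_1(0)=\varepsilon_1(2\kappa+1)D\asymp\tau_{n,m,\sigma}^2.$$

10. **Smoothness and separation for $\kappa=0$.** For $\beta\le1$, both curves equal $1/2$. For $\beta>1$, we have $\mu_2-\mu_1=\chi(R-\mu_1)$. The identity $\mathsf Ht=t\mathsf H+D\mathsf H\partial$ gives
$$R-\mu_1=\frac{\varepsilon_1\{\mathsf H(\zeta q)-q\mathsf H\zeta\}+\varepsilon_1^2\{D(\mathsf H\omega_h)'+(t-q)\mathsf H\omega_h\}}{\mathsf H\zeta+\varepsilon_1\mathsf H\omega_h}.$$
    The first brace is $O(D)$, together with its derivatives. So is $(t-q)\mathsf H\omega_h$, since $t-q$ vanishes near the bump. On the support of $\chi$, the denominator is at least $1/2$ and its $j$th derivative is $O(h^{-j})$. Therefore
$$|(\mu_2-\mu_1)^{(j)}|\lesssim\varepsilon_1Dh^{-1-j}=\varepsilon_1h^{\beta-j}\qquad(j\le r+1).$$
    Both curves are again admissible.

    At $t=0$, the first brace vanishes by oddness. Since $\sqrt D/h\to0$, we have $h(\mathsf H\omega_h)'(0)\to1$. The targets thus differ by an amount of order
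$$\varepsilon_1^2D/h\asymp\tau_{n,m,\sigma}^{2\beta/(\beta+1)}.\qquad∎$$

### Proof of Theorem 1

The upper bounds follow from Theorem 3 and (4). For known $\sigma$, use the same proof with $s=\bar\sigma=\sigma$ and $\hat\tau=\hat\tau_m=0$.

For the lower bounds, take $\epsilon=(1-2\alpha)/2$ in Theorem 4. Suppose a pair of targets differs by $\Delta$. The two-point inequality shows that every estimator has risk at least $\Delta(1-\epsilon)/4$ under one of the laws.

An honest interval contains both targets with probability at least $1-2\alpha-\epsilon$ under the first law, which belongs to $\mathcal C_\sigma$. Its expected length there is at least $\Delta(1-2\alpha-\epsilon)$.

Part (a) gives the term $b_{n,\sigma}^\beta$, including when $\sigma$ is known. Part (b) gives $\tau_{n,m,\sigma}^\gamma$, except when $\sigma<1/n$, or when $\kappa=0$ and $\beta\le1$. In both exceptional cases, $\tau_{n,m,\sigma}^\gamma\lesssim b_{n,\sigma}^\beta$. ∎

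### Proof of Theorem 2

The first assertion follows from Theorem 3, (4), Theorem 4(a) and the preceding two-point argument.

For the second, choose a smooth, compactly supported density $g_1$ that equals a constant in $(c_{\rm lo},1)$ on a neighborhood of $I$. Let $\mu_1=1/2+\varepsilon_1q$, where $q\ge0$ is smooth, compactly supported, and equal to $t^2$ near zero. For $D>0$, put
$$g_2=g_1*\phi_{\sqrt D},\qquad\mu_2=\frac{(\mu_1g_1)*\phi_{\sqrt D}}{g_2},\qquad\sigma'^2=\sigma^2-D.$$
With Bernoulli outcomes, the two observed laws are identical. As $D\downarrow0$, $g_2\to g_1$ and $\mu_2\to\mu_1$ in $C^{r+1}(I)$. Both laws are therefore admissible for small $\varepsilon_1$ and $D$. Finally, $\mu_2(0)>1/2=\mu_1(0)$. ∎

### Proof of Proposition 1

Let the true scale be $\sigma'\in[\sigma/2,\sigma]$. Since $\sigma'\ge n^{-1/3}/2>M\sigma_0$, the event of Lemma 2 forces $\hat s>0$. On that event, (4) gives $|\hat s^2-\sigma'^2|\lesssim\tau_{n,\sigma}^2$. The complementary event has probability at most $n^{-2}\le\tau_{n,\sigma}^2$. The lower bound follows from Theorem 4(b) with $m=0$. ∎

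## References

[S] Source manuscript on minimax estimation and honest intervals for a causal mean under known Gaussian dose error and polynomially weak design. Its title and authors are omitted in the version consulted.

Bertrand, A., Van Keilegom, I. and Legrand, C. (2019). Flexible parametric approach to classical measurement error variance estimation without auxiliary data. *Biometrics* 75, 297–307.

Butucea, C. and Matias, C. (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli* 11, 309–340.

Chesher, A. (1991). The effect of measurement error. *Biometrika* 78, 451–462.

Delaigle, A., Fan, J. and Carroll, R. J. (2009). A design-adaptive local polynomial estimator for the errors-in-variables problem. *JASA* 104, 348–359.

Evdokimov, K. and Zeleneev, A. (2024). Nonparametric identification and estimation with non-classical errors-in-variables. arXiv:2403.11309.

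Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. *Annals of Statistics* 21, 1900–1925.

Gaïffas, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. *Mathematical Methods of Statistics* 14, 1–27.

Gassiat, É., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Annals of Statistics* 50, 303–323.

Huang, W. and Zhang, Z. (2023). Nonparametric estimation of the continuous treatment effect with measurement error. *JRSS B* 85, 474–496.

Kneip, A., Simar, L. and Van Keilegom, I. (2015). Frontier estimation in the presence of measurement error with unknown variance. *Journal of Econometrics* 184, 379–393.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

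Lindsay, B. G. (1989). Moment matrices: applications in mixtures. *Annals of Statistics* 17, 722–740.

Low, M. G. (1997). On nonparametric confidence intervals. *Annals of Statistics* 25, 2547–2554.

Mastroianni, G. and Totik, V. (2000). Weighted polynomial inequalities with doubling and $A_\infty$ weights. *Constructive Approximation* 16, 37–71.

Matias, C. (2002). Semiparametric deconvolution with unknown noise variance. *ESAIM: Probability and Statistics* 6, 271–292.

Meister, A. (2006). Density estimation with normal measurement error with unknown variance. *Statistica Sinica* 16, 195–211.

Meister, A. (2007). Deconvolving compactly supported densities. *Mathematical Methods of Statistics* 16, 63–76.

Petrushev, P. and Xu, Y. (2005). Localized polynomial frames on the interval with Jacobi weights. *Journal of Fourier Analysis and Applications* 11, 557–575.

Schennach, S. M. and Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *JASA* 108, 177–186.

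Schwarz, M. and Van Bellegem, S. (2010). Consistent density deconvolution under partially known error distribution. *Statistics & Probability Letters* 80, 236–241.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics: Theory and Methods* 18, 4335–4358.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics* 48, 1981–2007.
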